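# LEAST-SQUARES ESTIMATION FOLLOWING A ROBBINS-MONRO EXPERIMENT OF HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

Running Head: Robbins-Monro estimation in high dimension

AMS subject classification: Primary 62L20; Secondary 62J05; 60B20

Keywords and Phrases: stochastic approximation, stochastic regression, random matrices, Wiener-Hopf factorization

## Abstract

Frees and Ruppert showed that the root of a hyperplane fitted to $n$ runs of a Robbins-Monro experiment is an efficient estimator in fixed dimension $p$. The slope of that hyperplane has an effective sample size of only $\log n$. We ask what becomes of the root estimator when $p$ is not small in comparison. We take a linear regression function, normal errors, a uniformly stable gain and $p\le n^{1-\eta}$, and omit the first run if the starting point is fixed. The estimator is efficient if $p=o(\log n)$. If $p/\log n\to\infty$, the fitted slope diverges, yet the root estimator keeps the optimal rate. For $p=n^{o(1)}$ its normalized squared error is then asymptotically twice that of the best average of the design points with a fixed weight profile, and is given by a geometric mean of a spectral density. For $p=n^c$ and no further runs omitted, the factor is $1+1/(1-c)$. For gains proportional to the inverse slope we also find the exact loss when $p$ is proportional to $\log n$.

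## §1. Introduction

Let $M$ be an unknown map from $R^p$ to $R^p$ with root $\theta$, and suppose that a run at the point $X_k$ returns

$$Y_k=M(X_k)+\varepsilon_k. \tag{1.1}$$

The design of Robbins and Monro (1951) with gain matrix $D$ is

$$X_{k+1}=X_k-k^{-1}DY_k. \tag{1.2}$$

Write $\dot M$ for the derivative at $\theta$ and $\Sigma$ for the error covariance. For fixed $p$ and a large enough gain, $X_n$ is asymptotically normal at rate $n^{-1/2}$ (Sacks, 1958). It attains the efficient covariance $\Sigma_2=\dot M^{-1}\Sigma(\dot M')^{-1}$ only if $D=\dot M^{-1}$.

Lai and Robbins (1979, 1981) and Wei (1987) obtained efficiency by estimating the gain during the experiment. Ruppert (1988) and Polyak and Juditsky (1992) took larger steps and averaged. Yu, Banerjee and Ritov (2025) give a recent account of the univariate problem. Frees and Ruppert (1986, 1990) left the design alone. They regressed $Y_k$ on $X_k$, obtaining an intercept $\hat\beta_0$ and a slope $\hat\beta_1$, and proved that $\hat\theta=-\hat\beta_1^{-1}\hat\beta_0$ attains $\Sigma_2$.

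Their argument rests on the consistency of $\hat\beta_1$, and they also found its rate, which is $(\log n)^{-1/2}$. Each row of the slope is thus estimated from an effective sample of size $\log n$, about 14 after a million runs. It is natural to ask what $\hat\theta$ does when $p$ is comparable to $\log n$ or larger. One might expect it to fail along with the matrix that it inverts.

It does not fail. We prove the following for linear $M$, normal errors and $p\le n^{1-\eta}$, under the stability and starting conditions of §2.

1. If $p=o(\log n)$, then $\hat\theta$ is efficient.
2. If $p/\log n\to\infty$, all but a vanishing fraction of the standardized singular values of $\hat\beta_1$ diverge. Nevertheless, for $p=n^{o(1)}$, the loss of $\hat\theta$ is asymptotically twice that of the best average of the design points with a fixed weight profile. No symmetry of $D$ or $\dot M$ is needed.
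3. For $p=n^c$ the factor is $1+1/(1-c)$. Discarding the first $p$ runs restores the value 2. If $\Sigma$ is known, a ridge term brings it arbitrarily close to 1.
4. If $D$ is a multiple of $\dot M^{-1}$ and $p$ is proportional to $\log n$, the loss is between one and two times the efficiency bound, and we find it exactly.

The results extend to nonlinear $M$, under moment conditions, when $p=n^{o(1)}$ and a power of $n$ initial runs is discarded.

On the time scale $\log k$ the design is close to an Ornstein-Uhlenbeck process observed for a time $\log n$. Least-squares guarantees for the drift of such systems require the time span to exceed the dimension (Simchowitz et al., 2018). Work on shorter spans imposes sparsity or low rank (Gaïffas and Matulewicz, 2019; Marushkevych, Pina and Podolskij, 2026). Bykhovskaya and Gorin (2022) apply random matrix theory to cointegration tests in large autoregressions, and Collins-Woodfin and Paquette (2023) find high-dimensional limits for stochastic gradient iterates themselves.

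The estimator $\hat\theta$ is also a relative of Anderson's (1965) extrapolation. Scieur, d'Aspremont and Bach (2017) bound a regularized form of that method under noise, and report limited benefit when the noise dominates, as it does here. We know of no earlier evaluation of the loss of $\hat\theta$ in growing dimension.

Our tools are borrowed. Gaussian integration by parts for resolvents is standard (Pastur and Shcherbina, 2011). Optimal linear weights and geometric means of spectral densities belong to classical prediction theory (Grenander and Szegő, 1958). What is new is that the regression finds these weights in spite of its slope, and the exact price it pays.

## §2. Robbins-Monro Design Properties

This section fixes the assumptions and introduces the benchmark with which $\hat\theta$ will be compared. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The regression uses runs $m,\dots,n$. The constants $K\ge1$ and $0<\eta\le1/2$ are fixed. Everything else, including $p$, $m$, $D$, $\dot M$ and $\Sigma$, may depend on $n$.

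**A1.** $M(x)=\dot M(x-\theta)$, the $\varepsilon_k$ are independent $N(0,\Sigma)$, and $D$ and $\Sigma$ are nonsingular.

Put $H=(D\Sigma D')^{1/2}$, $x_k=H^{-1}(X_k-\theta)$, $y_k=H^{-1}DY_k$ and $\Lambda=H^{-1}D\dot MH$. From now on $\varepsilon_k$ denotes the transformed error, which is standard normal. Then

$$y_k=\Lambda x_k+\varepsilon_k,\qquad x_{k+1}=x_k-y_k/k. \tag{2.1}$$

**A2.** $\|\Lambda\|\le K$, and $A=\Lambda-I/2$ satisfies $\|e^{-uA}\|\le Ke^{-\eta u}$ for $u\ge0$.

**A3.** $x_1$ is $N(\mu_0,\sigma_0^2I)$ and independent of the errors, with $|\mu_0|^2\le Kp$ and $0\le\sigma_0\le K$. Either $m\ge2$ or $\sigma_0\ge1/K$.

**A4.** $\max(m,p)\le n^{1-\eta}$.

Remarks: A2 is a uniform version of the usual requirement that the eigenvalues of $D\dot M$ exceed $1/2$. It implies $\|\Lambda^{-1}\|\le2K$. Assumption A3 permits a fixed starting point once the first run is omitted. Without some such condition, $X_1=\theta$ could be one of the data points.

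For a nonrandom matrix $0\le W\le I$ and an estimator $\theta^*$, define

$$\operatorname{loss}_W(\theta^*)=(n/p)\,(\theta^*-\theta)'H^{-1}WH^{-1}(\theta^*-\theta).$$

Every nonnegative quadratic loss is a multiple of one of these. The covariance $\Sigma_2$ corresponds to the value $p^{-1}\operatorname{tr}W(\Lambda'\Lambda)^{-1}$. Let

$$f_W(\omega)=p^{-1}\operatorname{tr}\{W(A+i\omega)^{-1}(A'-i\omega)^{-1}\},\qquad f=f_I,$$

and let $\nu(d\omega)=d\omega/\{2\pi(1/4+\omega^2)\}$, a Cauchy law. Define

$$\rho=\exp\int\log f\,d\nu,\qquad \rho_W=\rho\int (f_W/f)\,d\nu. \tag{2.2}$$

By A2, $(1/4+\omega^2)f(\omega)$ is bounded away from zero and infinity, and hence so is $\rho$.

**Theorem 2.1**

Assume A1-A4. Let $\pi$ be a fixed signed measure on $(0,1]$ with total mass one and $\int t^{-1/2}|\pi|(dt)<\infty$. Then $\theta_\pi=\int X_{\lceil nt\rceil}\pi(dt)$ satisfies

$$E\operatorname{loss}_I(\theta_\pi)=\frac1{2\pi}\int\Big|\int t^{i\omega-1/2}\pi(dt)\Big|^2f(\omega)\,d\omega+o(1)\ \ge\ \rho+o(1).$$

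Remarks: This is a form of the Kolmogorov-Szegő bound. The plain average of the design points has limiting risk $\int f\,d\nu$, the arithmetic mean of $f$, while $\rho$ is the geometric mean. Theorem 3.2 shows that $\rho$ is attained by nonrandom weights, which depend on the unknown $\Lambda$.

## §3. Least-Squares Estimation

Let $\hat\beta_0$, $\hat\beta_1$ and $\hat\theta$ be computed from runs $m,\dots,n$. That they exist with probability tending to one is part of each assertion below. Put

$$T=\log\frac n{\max(m,p)},\qquad T_0=\log\frac nm,\qquad \kappa=T_0/T.$$

By A4, $T$ and $T_0$ are of order $\log n$. We first determine how far the fixed-dimensional theory extends.

**Theorem 3.1**

Assume A1-A4 and $p=o(\log n)$. Then

$$\Big|H^{-1}(\hat\theta-\theta)+\Lambda^{-1}n^{-1}\sum_{k=m}^n\varepsilon_k\Big|=o_p\big((p/n)^{1/2}\big).$$

In particular, if $p\to\infty$, then $\operatorname{loss}_W(\hat\theta)=p^{-1}\operatorname{tr}W(\Lambda'\Lambda)^{-1}+o_p(1)$.

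Our main result concerns the opposite case.

**Theorem 3.2**

Assume A1-A4 and $p/\log n\to\infty$. Then

$$\operatorname{loss}_W(\hat\theta)=(1+\kappa)\rho_W+o_p(1). \tag{3.1}$$

Further, there is an average $\tilde\theta$ of $X_m,\dots,X_n$, with nonrandom weights not depending on $W$, such that $\operatorname{loss}_W(\tilde\theta)=\rho_W+o_p(1)$. Finally, for each fixed $c$, the fraction of the singular values of $\hat\Lambda=H^{-1}D\hat\beta_1H$ lying below $c$ tends to zero in probability.

Remarks: Since $\hat\Lambda$ estimates $\Lambda$ and $\|\Lambda\|\le K$, the fitted slope is wrong in nearly every direction. Even so, $\hat\theta$ loses only the factor $1+\kappa$ to an average chosen with knowledge of $\Lambda$. This factor is the same for every gain and every $W$.

We have $\kappa\to1$ if $p=n^{o(1)}$, and $\kappa=1$ if $m\ge p$. If $m$ is fixed and $p\sim n^c$, then $\kappa\to1/(1-c)$. Frees and Ruppert suggested omitting initial runs in order to reduce bias. In high dimension it helps even when $M$ is linear.

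The term $\kappa\rho_W$ comes from fluctuation in the weights that the regression assigns to the design points, and it can be damped. For $t\ge0$ let

$$N=\sum_{k=m}^ny_k(x_k-x_{n+1})',\qquad c_k=1-(x_k-x_{n+1})'(N+tTI)^{-1}\sum_{l=m}^ny_l,$$

and put $\hat\theta_t=\sum c_kX_k/\sum c_k$. We show in §4 that $\hat\theta_0=\hat\theta$. For $t>0$ the estimator uses $\Sigma$, but not $\dot M$.

**Theorem 3.3**

Under the assumptions of Theorem 3.2, for each fixed $t\ge0$,

$$\operatorname{loss}_W(\hat\theta_t)=\Big(1+\frac\kappa{1+2t}\Big)\rho_W+o_p(1).$$

For the transition between Theorems 3.1 and 3.2 we take $D=\lambda\dot M^{-1}$, with $\dot M$ and $\Sigma$ arbitrary. Then $\Lambda=\lambda I$, $\rho=\lambda^{-2}$, and

$$\lambda^2\operatorname{loss}_I(\hat\theta)=(n/p)(\hat\theta-\theta)'\Sigma_2^{-1}(\hat\theta-\theta)$$

is the loss relative to the efficiency bound.

**Theorem 3.4**

Assume A1-A4, $D=\lambda\dot M^{-1}$ with $\lambda>1/2$ fixed, and $p/T\to\gamma\in(0,\infty)$. Put $\alpha=\lambda-1/2$. Let $\delta>0$ be the unique solution of

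$$\gamma=\frac{\delta(\sigma+\delta+1)}{2\sigma},\qquad \sigma=(\delta^2+2\delta+4\alpha^2)^{1/2}. \tag{3.2}$$

Then $\lambda^2\operatorname{loss}_I(\hat\theta)\to1+\chi$ in probability, where

$$\chi=\frac{2\delta\sigma}{2\delta\sigma+\delta+4\alpha^2(\sigma+1)}.$$

Remarks: We have $0<\chi<1$, with limits 0 and 1 as $\gamma\to0$ and $\gamma\to\infty$. For these gains, therefore, $p=o(\log n)$ is necessary as well as sufficient for efficiency. For $\lambda=1$ the formula is $\chi=\gamma/(1+\gamma)$.

The relative risk of $X_n$ tends to $\lambda^2/(2\lambda-1)$, which is below 2 when $|\lambda-2|<\sqrt2$. For these $\lambda$ and $p/\log n\to\infty$, the last design point beats $\hat\theta$, reversing the ordering in fixed dimension. For $p=n^{o(1)}$, on the other hand, the relative loss of $\hat\theta$ is asymptotically at most 2 however poorly $\lambda>1/2$ is chosen.

**Corollary 3.1**

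Assume A2-A4, $p=n^{o(1)}$ and $m\ge n^\eta$. Replace the first equation of (2.1) by $y_k=\Lambda x_k+\xi_k+\varepsilon_k$, where $\xi_k$ is a function of $x_1,y_1,\dots,y_{k-1}$. Suppose that

$$E|x_k|^2\le Kp^K/k,\qquad E|\xi_k|^2\le Kp^Kk^{-1-\eta}.$$

Then the conclusions about $\operatorname{loss}_W$ in Theorems 3.1-3.4 remain valid.

Here $\xi_k$ may contain both a bias and the nonlinear part of $M$.

## §4. Design Properties

We use five lemmas. The first two describe the covariances of the design. The next two bound the inverse of a random block matrix which encodes the estimator. The fifth replaces that inverse by a nonrandom one. Assumptions A1-A4 are in force throughout.

Write $a\lesssim b$ if $a\le Cb$ with $C$ independent of $n$. For a random variable $Z$, write $Z\prec b$ if $(E|Z|^q)^{1/q}\lesssim b$ for every fixed $q$ and large $n$. A matrix $F$ is *accretive* if $F+F'\ge0$. We pass to subsequences freely, since all our conclusions may be checked in that way.

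Time indices run over $m,\dots,n$, and $e_k$ is a coordinate vector. Let $\mathbf X,\mathbf Y,\mathbf E$ have columns $x_k,y_k,\varepsilon_k$. The *centered design* is obtained by subtracting means, or equivalently by taking $\mu_0=0$. Define

$$(Lz)_k=k(z_k-z_{k+1}),\quad z_{n+1}=0,\qquad U=L^{-1},\qquad \Delta=\operatorname{diag}(1/k).$$

Thus $(Uz)_k=\sum_{l\ge k}z_l/l$, the transposed Cesàro matrix. Summation by parts gives

$$2z'Lz=|z|^2+|\Delta^{1/2}Lz|^2+(m-1)z_m^2. \tag{4.1}$$

Hence $\|U\|\le2$ and $U+U'\ge\Delta$. Also $\operatorname{tr}U=T_0+O(1)$ and $\|U\|_F^2\lesssim T$. By (2.1),

$$\mathbf X=x_{n+1}\mathbf 1'+\mathbf YU',\qquad N=\mathbf YU\mathbf Y'. \tag{4.2}$$

Put $r_{kl}=(kl)^{-1/2}\{\min(k,l)/\max(k,l)\}^\eta$. The matrix $(r_{kl})$ has bounded norm, by Schur's test with the vector $(k^{-1/2})$. Its $l$th column has norm $O(l^{-1/2})$, so its Frobenius norm is $O(T^{1/2})$.

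**Lemma 4.1**

(a) For any two of the sequences $x,y,\varepsilon$, the covariance of term $k$ of the first with term $l$ of the second is $c\,\delta_{kl}I+\Gamma_{kl}$, where $\|\Gamma_{kl}\|\lesssim r_{kl}$. Here $c=0$ if either sequence is $x$, and $c=1$ otherwise. Also $|Ex_k|+|Ey_k|\lesssim p^{1/2}k^{-1/2-\eta}$.

(b) Let $x(\tau)$ be the stationary solution of $dx=-Ax\,d\tau-dB$, and put $y=\Lambda x+\dot B$. As $\min(k,l)\to\infty$ with $k\ne l$, $(kl)^{1/2}\Gamma_{kl}$ differs by $o(1)$ from the corresponding covariance at times $\log k$ and $\log l$. For the pair $(x,x)$, $k=l$ is allowed.

(c) The covariance matrices of $\operatorname{vec}\mathbf X$ and $\operatorname{vec}\mathbf Y$ have bounded norm, and the latter has a bounded inverse.

Proof: We have $(I-\Lambda/i)(1+1/i)^\Lambda=I+O(i^{-2})$, and these matrices commute. Therefore

$$\Phi_{kj}=\prod_{i=j}^{k-1}(I-\Lambda/i)=(k/j)^{-\Lambda}(I+O(1/j)),$$

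which has norm $O((j/k)^{1/2+\eta})$. Parts (a) and (b) follow from $x_k=\Phi_{k1}x_1-\sum_{i<k}\Phi_{k,i+1}\varepsilon_i/i$ and a Riemann sum. The upper bounds in (c) follow from (a).

For the lower bound, A3 and the same representation give $\operatorname{Cov}(x_m)\gtrsim I/m$. Given vectors $a_k$, put $q_{n+1}=0$, $c_k=a_k-q_{k+1}/k$ and $q_k=q_{k+1}+\Lambda'c_k$. By (2.1),

$$\sum a_k'y_k=q_m'x_m+\sum c_k'\varepsilon_k,$$

whose variance is at least a constant times $|q_m|^2/m+\sum|c_k|^2$. Now $a_k=c_k+q_m/k-\Lambda'k^{-1}\sum_{i=m}^kc_i$. By Hardy's inequality, that variance is at least a constant times $\sum|a_k|^2$. ‡

Proof of Theorem 2.1: The equality follows from Lemma 4.1 and dominated convergence, since $f$ is the average spectral density of $x(\tau)$. The function $\int t^{z-1/2}\pi(dt)$ is bounded and analytic for $\operatorname{Re}z>0$ and equals 1 at $z=1/2$. The harmonic measure at that point is $\nu$, so the logarithm of its modulus has a nonnegative $\nu$-integral. Since $\int\log(1/4+\omega^2)\,d\nu=0$, Jensen's inequality gives the bound. ‡

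For the centered design define

$$C_W=p^{-1}E\mathbf X'W\mathbf X,\qquad \Omega=p^{-1}E\mathbf Y'\mathbf Y=I+J.$$

Then $\operatorname{tr}C_W\lesssim T$ and $\Omega\gtrsim I$.

To describe limits of such matrices, choose a center $l=l_n$. Identify $e_k$ with the normalized indicator of $(\log\frac l{k+1},\log\frac lk]$ in $L^2(R)$. The center is *interior* if $l/m\to\infty$ and $n/l\to\infty$. It is *terminal* if $l=n$, in which case the limiting space is $L^2(0,\infty)$.

A bounded sequence of matrices $F$ has *symbol* $\hat F(\omega)$ if, at all interior centers, $F$ and $F'$ converge strongly to the Fourier multiplier $\hat F$ and its adjoint. It is *smoothing* if, in addition, $l^{1/2}Fe_l$ is bounded uniformly in $l$ and converges at interior centers to the function with Fourier transform $\hat F$.

The limiting kernels in Lemma 4.1 decay exponentially and are Lipschitz on each half-line, uniformly in $n$. We take a subsequence along which their normalized traces converge, and keep the names $f_W$, $\rho_W$ and $\kappa$ for the limits. By dominated convergence, $U$, $U'$, $J$ and $C_W$ are smoothing. The transfer function of $y(\tau)$ is $(i\omega-1/2)(A+i\omega)^{-1}$, so

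$$\hat U=(1/2+i\omega)^{-1},\qquad \hat C_W=f_W,\qquad \hat\Omega=(1/4+\omega^2)f.$$

At the terminal center these matrices converge to the same convolutions, restricted to $(0,\infty)$.

**Lemma 4.2**

(a) Symbols add and multiply, and $F_1F_2$ is smoothing if $F_1$ has a symbol and $F_2$ is smoothing. If both are smoothing, then

$$\operatorname{tr}F_1'F_2=\frac{T_0}{2\pi}\int\overline{\hat F_1}\hat F_2\,d\omega+o(T).$$

(b) If $F$ has a symbol, then $\operatorname{tr}C_WF=(T_0/2\pi)\int f_W\hat F\,d\omega+o(T)$.

(c) Let $d_n\to d\in(0,\infty]$ and $F=L/d_n+\Omega+o(1)$, the error being in operator norm. Then $F^{-1}$ is bounded and has symbol $\{(1/2+i\omega)/d+\hat\Omega\}^{-1}$. At the terminal center,

$$z_n\to\{(\partial_u+1/2)/d+\Omega\}q\quad\text{implies}\quad F^{-1}z_n\to q.$$

Here $q\in H^1_0(0,\infty)$, or merely $q\in L^2$ if $d=\infty$.

Proof: (a) Only the trace formula needs comment. The numbers $l(F_1e_l)'(F_2e_l)$ are bounded and have the same limit at all interior centers. Sum them with weights $1/l$ and use Plancherel's theorem.

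(b) Put $\Omega_W=p^{-1}E\mathbf Y'W\mathbf Y$, a multiple of $I$ plus a smoothing matrix. By (4.2), $C_W-U\Omega_WU'$ has rank at most two and bounded norm. Apply (a) to $U$ and $FU\Omega_W$.

(c) The inverse is bounded because $L$ is accretive and $\Omega\gtrsim I$. For smooth $q$ of compact support, the vector with entries $k^{-1/2}q(\log(l/k))$ converges to $q$. Its images under $L$ and $L'$ converge to $(1/2\pm\partial_u)q$. This proves the assertions for such $q$, and they extend by density. ‡

**Lemma 4.3**

Let $F$ be nonrandom and let $\mathbf Z$ be $\mathbf Y$ or $\mathbf E$. Write $E_0$ for expectation under the centered design. Then

$$\|\mathbf ZF\|\prec p^{1/2}\|F\|+\|F\|_F,\qquad \|\mathbf ZF\mathbf Y'-E_0\mathbf ZF\mathbf Y'\|\prec p\|F\|+p^{1/2}\|F\|_F. \tag{4.3}$$

Let $\Delta_1$ be $\Delta$ with the entries $k\le n^{1-\eta/2}$ replaced by zero. Then

$$\|(\mathbf Y\Delta_1\mathbf Y')^{-1}\|\prec1/T,\qquad \|N^{-1}\|\prec1/T. \tag{4.4}$$

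If $p\to\infty$, the restriction of $\mathbf Y$ to a nonrandom subspace of dimension at most $p/4$ has a left inverse of norm $\prec p^{-1/2}$.

Proof: For the centered design, (4.3) follows from Lemma 4.1(c), the Hanson-Wright inequality (Rudelson and Vershynin, 2013) and a net on the unit sphere of $R^p$. The mean matrices have Frobenius norm $O(p^{1/2})$ and do not affect these bounds.

Next let $B$ be a Gaussian $n_1\times n_2$ matrix with $n_2\le n_1/4$ and $n_1\to\infty$. Suppose its covariance is bounded above and below and $\|EB\|\lesssim n_1^{1/2}$. For a unit vector $z$, $P(|Bz|\le2\epsilon n_1^{1/2})\le(C\epsilon)^{n_1}$. An $\epsilon^2$-net then gives, for small $\epsilon$,

$$P(s_{\min}(B)\le\epsilon n_1^{1/2})\le P(\|B\|>n_1^{1/2}/\epsilon)+(3/\epsilon^2)^{n_2}(C\epsilon)^{n_1}.$$

Hence $1/s_{\min}(B)\prec n_1^{-1/2}$, which proves the last assertion.

Apply this to the transposes of the dyadic blocks of columns of $\mathbf Y$ in $(n^{1-\eta/2},n]$. The number of blocks is of order $T$. Each contributes to $\mathbf Y\Delta_1\mathbf Y'$ a matrix whose inverse has norm $\prec1$. The inequality between harmonic and arithmetic means gives the first bound in (4.4). The second follows from $N+N'\ge\mathbf Y\Delta_1\mathbf Y'$. ‡

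We now encode the estimator. Put

$$P=p+T,\quad h=P/T,\quad \mathcal X=P^{-1/2}\mathbf X,\quad \mathcal Y=P^{-1/2}\mathbf Y,$$

and let $\iota=n^{-1/2}\mathbf 1$ and $g=L\iota=n^{1/2}e_n$. Define

$$G=\begin{pmatrix}L/h&\mathcal Y'\\-\mathcal Y&tI\end{pmatrix}^{-1}=\begin{pmatrix}R&G_{12}\\G_{21}&Q\end{pmatrix},\qquad \binom wb=G\binom{h^{-1/2}g}0.$$

The inverse exists by (4.4), and $G$, $R$ and $Q$ are accretive. Elimination gives

$$w=h^{1/2}\{\iota-U\mathbf Y'(N+tTI)^{-1}\mathbf Y\iota\},$$

which is proportional to $(c_k)$. Therefore

$$n^{1/2}H^{-1}(\hat\theta_t-\theta)=\frac{\mathbf Xw}{\iota'w},\qquad \operatorname{loss}_W(\hat\theta_t)=\frac Pp\,\frac{|W^{1/2}\mathcal Xw|^2}{(\iota'w)^2}. \tag{4.5}$$

Suppose $t=0$ and $\iota'w\ne0$. By (4.2), $w$ lies in the span of $\mathbf 1$ and the rows of $\mathbf X$. Since $N$ is invertible, the regressors are linearly independent, and the multiples of $w$ are the only vectors in their span annihilated by $\mathbf Y$. Residuals are orthogonal to that span, so the fitted hyperplane vanishes at $\hat\theta_0$. A null vector of $\hat\beta_1$ would produce a nonzero annihilated vector in the span orthogonal to $\mathbf 1$, which is impossible. Thus $\hat\theta$ exists and equals $\hat\theta_0$.

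**Lemma 4.4**

The singular values of $U$ satisfy $s_j(U)\lesssim T/j$. Moreover,

$$\|G\|+|w|+|b|+\|\mathcal X\|\prec1,\qquad \|G\|_F\prec P^{1/2},\qquad \operatorname{tr}R\prec P.$$

Proof: For $d>0$ put $V_d=(L/d+I)^{-1}$. Accretivity gives $|V_dz|^2\le z'V_dz$, so

$$\|V_d\|_F^2\le\operatorname{tr}V_d=\sum d/(k+d)\lesssim dT.$$

If $d=1/s_j(U)$, then $|Lz|\le d|z|$ on a subspace of dimension $j$. Hence $V_d$ has $j$ singular values of at least $1/2$, and $j\lesssim dT$.

Let $\Pi$ project onto the first $\lfloor p/4\rfloor$ left singular vectors of $U$ if $p>T$, and let $\Pi=0$ otherwise. Put $F=h(I-\Pi)U$. Then $\|F\|\lesssim1$ and $\|F\|_F^2\lesssim P$. By accretivity, $0\le\operatorname{tr}F\le h\operatorname{tr}U\lesssim P$. Lemma 4.1(a) and (4.3) give

$$\|\mathcal YF\|+\|F\mathcal Y'\|+\|\mathcal YF\mathcal Y'\|\prec1.$$

Let $(z_1,z_2)=G(\phi_1,\phi_2)$, where $(\phi_1,\phi_2)$ is a unit vector. Then

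$$z_1'Lz_1/h\le|z_1|+|z_2|,\qquad Lz_1/h=\phi_1-\mathcal Y'z_2.$$

By (4.1), $h|\Delta_1^{1/2}(\phi_1-\mathcal Y'z_2)|^2\le2(|z_1|+|z_2|)$. Since $h\|\Delta_1\|\le1$ for large $n$, (4.4) yields

$$|z_2|^2\le\Theta(1+|z_1|+|z_2|).$$

Here and below $\Theta\prec1$ does not depend on $\phi$. Next,

$$(I-\Pi)z_1=F(\phi_1-\mathcal Y'z_2),\qquad \mathcal Y\Pi z_1=tz_2-\phi_2-\mathcal YF(\phi_1-\mathcal Y'z_2).$$

The last part of Lemma 4.3 now gives $|z_1|\le\Theta(1+|z_2|)$. The two inequalities together prove $\|G\|\prec1$.

The remaining bounds on $G$ follow from $R=\Pi R+F-F\mathcal Y'G_{21}$, because $\Pi$ and the blocks other than $R$ have rank at most $p$. For $z=h^{-1/2}V_hg$ we have $|z|^2\le h^{-1}g'V_hg\le1$ and $(w,b)=(z,0)+G(z,\mathcal Yz)$. Hence $|w|+|b|\prec1$. Finally, $\|\mathcal X\|\prec1$ by (4.2) and (4.3). ‡

In the next lemma the design is centered, and $\mathcal Z$ is any nonrandom linear combination of $\mathcal X$ and $\mathcal Y$ with bounded coefficients. A tilde on these matrices denotes an independent copy. Put

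$$\bar Q=EQ,\qquad S=E\mathcal Y'\bar Q\mathcal Y,\qquad N_Z=E\mathcal Z(ER)\mathcal Y',\qquad S_b=E\tilde{\mathcal Y}'bb'\tilde{\mathcal Y},$$

$$\bar R=(L/h+S)^{-1},\qquad \bar w=h^{-1/2}\bar Rg.$$

The matrix $S$ is accretive, so $\bar R$ exists. Also $\|S_b\|\lesssim1/P$.

**Lemma 4.5**

(a) $\|(tI+N_Y)\bar Q-I\|\lesssim P^{-1/2}$.

(b) $ER=\bar R(I+B)$, where $\|B\|_F\lesssim1$.

(c) There are vectors $\mathcal D$, $\mathcal D_Z$ with mean zero such that, up to errors of norm $\prec P^{-1/2}$,

$$(L/h+S)(w-\bar w)=-\mathcal D,\qquad \mathcal Zw+N_Zb=\mathcal D_Z.$$

Uniformly over nonrandom $F$ with $\|F\|\le1$,

$$E\mathcal D'F\mathcal D=\operatorname{tr}FS_b+O(1/P),\qquad E\mathcal D_Z'F\mathcal D_Z=E(\tilde{\mathcal Z}w)'F(\tilde{\mathcal Z}w)+O(1/P).$$

Proof: Write $\mathcal Z=\sum\zeta_a\mathcal Z_a$ and $\mathcal Y=\sum\zeta_a\mathcal Y_a$, with independent standard normal $\zeta_a$, and let $\partial_a=\partial/\partial\zeta_a$. By Lemma 4.1(c),

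$$\sum_a\langle\mathcal Z_a,F\rangle^2\lesssim\|F\|_F^2/P. \tag{4.6}$$

For nonrandom $\phi$ and $(z_1,z_2)=G\phi$,

$$\partial_az_1=-R\mathcal Y_a'z_2+G_{12}\mathcal Y_az_1,\qquad \partial_az_2=-G_{21}\mathcal Y_a'z_2+Q\mathcal Y_az_1. \tag{4.7}$$

For a family of random vectors $(u_a)$, the divergence $\operatorname{div}u=\sum(\zeta_au_a-\partial_au_a)$ has mean zero, and

$$E(\operatorname{div}u)'F(\operatorname{div}u)=E\sum_au_a'Fu_a+E\sum_{a,a'}(\partial_{a'}u_a)'F\,\partial_au_{a'} \tag{4.8}$$

(Nualart, 2006, §1.3). We also use the Gaussian Poincaré inequality in $L^q$. For a function with values in a Euclidean space, the $L^q$ norm of its deviation from the mean is at most $C_q$ times the $L^q$ norm of the Frobenius norm of its derivative (Pisier, 1986). Lemma 4.4 supplies the integrability. At $t=0$ one may apply these facts with $t>0$ and let $t\downarrow0$, since its bounds are uniform for bounded $t$.

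By (4.7),

$$\mathcal Zz_1=\operatorname{div}(\mathcal Z_az_1)-\Big(\sum\mathcal Z_aR\mathcal Y_a'\Big)z_2+\sum\mathcal Z_aG_{12}\mathcal Y_az_1.$$

The last sum is $P^{-1}\sum_{k,l}\operatorname{Cov}(\mathbf Z_k,y_l)\,G_{12}'e_k\,(z_1)_l$, where $\mathbf Z_k$ is column $k$ of $P^{1/2}\mathcal Z$. By Lemma 4.1(a), its norm is at most $CP^{-1}\|G_{12}\|_F|z_1|$. Further,

$$\sum\mathcal Z_a(R-ER)\mathcal Y_a'=P^{-1}\Big\{c\operatorname{tr}(R-ER)I+\sum_{k,l}(R-ER)_{kl}\Gamma_{kl}\Big\}. \tag{4.9}$$

The derivative of $G$ involves only off-diagonal blocks, which have rank at most $p$. Thus (4.6) gives

$$|\nabla\langle F,G\rangle|^2\lesssim P^{-1}\|G\|^4\min(\|F\|_F^2,\,p\|F\|^2).$$

Since $\sum\|\Gamma_{kl}\|_F^2\lesssim pT$, the Poincaré inequality shows that (4.9) has norm $\prec P^{-1/2}$.

In the same way,

$$\mathcal Y'z_2=\operatorname{div}(\mathcal Y_a'z_2)+\Big(\sum\mathcal Y_a'Q\mathcal Y_a\Big)z_1-\sum\mathcal Y_a'G_{21}\mathcal Y_a'z_2.$$

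The last sum has norm at most $CP^{-1}\|G_{21}\|_F|z_2|$. The matrix $\sum\mathcal Y_a'(Q-\bar Q)\mathcal Y_a$ has entries $P^{-1}\{\delta_{kl}\operatorname{tr}(Q-\bar Q)+\langle Q-\bar Q,\Gamma_{kl}\rangle\}$ and is bounded like (4.9). We have proved

$$\mathcal Zz_1=-N_Zz_2+\operatorname{div}(\mathcal Z_az_1)+\Xi_1G\phi,\qquad \mathcal Y'z_2=Sz_1+\operatorname{div}(\mathcal Y_a'z_2)+\Xi_2G\phi, \tag{4.10}$$

where $\|\Xi_i\|\prec P^{-1/2}$ and $\Xi_i$ does not depend on $\phi$.

Substitute (4.10) in the equations defining $G\phi$ and take expectations. The choice $\phi_1=0$ gives (a). The choice $\phi_2=0$ gives (b), because $\|\Xi_2G\|_F\prec1$. The choice $\phi=(h^{-1/2}g,0)$ gives the first display in (c).

It remains to bound the second term of (4.8). For $u_a=\mathcal Z_aw$ it is

$$E\sum_{i,j,k,l} F_{ij}\,t_{ikl}\,t_{jlk},\qquad t_{ikl}=\sum_a(\mathcal Z_a)_{ik}\,\partial_aw_l.$$

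By (4.6) and (4.7),

$$\sum t_{ikl}^2\lesssim P^{-1}\sum_l|\nabla w_l|^2\lesssim P^{-2}\|G\|_F^2(|w|^2+|b|^2)\prec P^{-1}.$$

The Cauchy-Schwarz inequality gives the required bound. The case $u_a=\mathcal Y_a'b$ is the same with rows and columns exchanged. ‡

## §5. Proof of Section 3 Results

Unless stated otherwise, moments in this section refer to the centered design. If $\|\bar R\|\lesssim1$ and $F\ge0$ is bounded, Lemma 4.5(c) gives

$$(Ew'Fw)^{1/2}=(\bar w'F\bar w+\operatorname{tr}F\bar RS_b\bar R')^{1/2}+O(P^{-1/2}). \tag{5.1}$$

Note that $P^{-1/2}=o(h^{-1/2})$. One further lemma takes us from moments back to the actual design.

**Lemma 5.1**

Suppose that $\|\bar R\|\lesssim1$ and $h^{1/2}\sum k^{-1/2-\eta}|\bar w_k|\to0$. Then, for the actual design,

$$\iota'w=\iota'\bar w+o_p(h^{-1/2}),\qquad |W^{1/2}\mathcal Xw|=(E_0|W^{1/2}\mathcal Xw|^2)^{1/2}+o_p(h^{-1/2}).$$

The second relation also holds with $\bar w$ in place of $w$.

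Proof: For the centered design, (4.6), (4.7) and Lemma 4.4 show that $|W^{1/2}\mathcal Xw|$ and all unit linear functionals of $(w,b)$ have gradients $\prec P^{-1/2}$. Their variances are therefore $O(1/P)$. Also $|Ew-\bar w|\lesssim P^{-1/2}$, and $Eb=0$ because $b$ is odd in $\zeta$. This proves the lemma when $\mu_0=0$.

Let $\mu$ be the actual mean of $\mathcal Y$ or $\mathcal X$. By Lemma 4.1(a), $\|\mu\|_F\lesssim1$ and $|\mu\bar w|=o(h^{-1/2})$. Hence $|\mu w|+|\mu'b|=o_p(h^{-1/2})$ for the centered $w$ and $b$. Restoring the mean $\mu$ of $\mathcal Y$ changes $(w,b)$ by $-G(\mu'b,-\mu w)$, where $G$ is that of the actual design. Since $\|G\|+\|\mathcal X\|\prec1$, the changes in $\iota'w$ and $\mathcal Xw$ are $o_p(h^{-1/2})$. The argument for $\bar w$ is the same, without this last perturbation. ‡

Proof of Theorem 3.1: Put $w^\circ=\iota-U\mathbf Y'N^{-1}\mathbf Y\iota$. Since $\mathbf Yw^\circ=0$, we have $\Lambda\mathbf Xw^\circ=-\mathbf Ew^\circ$. By (4.2),

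$$E_0\mathbf EU\mathbf Y'=-\sum_k\operatorname{Cov}(\varepsilon_k,x_{n+1}),$$

which is bounded. Lemma 4.3 therefore gives

$$\|\mathbf EU\mathbf Y'\|\prec p+(pT)^{1/2},\qquad |\mathbf Y\iota|+|\mathbf YU'\iota|+|\mathbf E\iota|\prec p^{1/2}.$$

With (4.4) and $p=o(T)$, this yields $\iota'w^\circ=1+o_p(1)$ and $\mathbf Ew^\circ=\mathbf E\iota+o_p(p^{1/2})$. Now use (4.5). ‡

Proof of Theorems 3.2 and 3.3: Here $h\to\infty$ and $p/P\to1$.

*Step 1: the matrix $\bar R$.* Put $\tau=P^{-1}\operatorname{tr}ER$, which is nonnegative and bounded. By Lemma 4.1(a),

$$\|N_Y-\tau I\|\lesssim P^{-1}\|ER\|_FT^{1/2}\to0.$$

Since $\bar Q$ is bounded, Lemma 4.5(a) shows that $s=P^{-1}\operatorname{tr}\bar Q$ is bounded away from zero and infinity. It also gives $s(t+\tau)\to1$ and $\|\bar Q-sI\|\to0$. Consequently $S=s(\Omega+J_1)$, where $(J_1)_{kl}=o(r_{kl})$ uniformly.

Put $d=hs$ and $V=V_d$. Lemma 4.2(c) applies to $s\bar R$, and

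$$s\bar R=V-s\bar R(J+J_1)V. \tag{5.2}$$

The matrix $V$ is upper triangular, with

$$V_{kl}=\frac d{l+d}\prod_{i=k}^{l-1}\frac i{i+d}.$$

As $d$ is of order $p/T$, we have $\operatorname{tr}V\sim dT=sP$. For $l\ge2\max(m,p)$, comparison with a geometric series gives $|Ve_l|^2\sim d/(2l)$ uniformly. The other columns contribute at most $\sum_{l<2\max(m,p)}V_{ll}=O(d\log T)$. Hence $\|V\|_F^2\sim sP/2$.

By (5.2), $\|s\bar R-V\|_F\lesssim T^{1/2}$ and $|\operatorname{tr}(s\bar R-V)|\lesssim(PT)^{1/2}=o(P)$. With Lemma 4.5(b), we conclude that

$$\tau\to1,\qquad s\to\frac1{1+t},\qquad \|\bar R\|_F^2\sim\frac P{2s}. \tag{5.3}$$

We also need a bound on column sums. The entries of $V$, and those of $L'$ applied to $(k^{-1/2})$, are nonnegative. Therefore

$$\sum_kk^{-1/2}V_{kl}\le l^{-1/2}. \tag{5.4}$$

*Step 2: the mean weights.* Put $v=Vg$, so that $|v|^2\sim d/2$. The numbers $k^{-1/2}v_k$ are nonnegative and, by (5.4), have sum at most one. By the formula for $V_{kn}$, their sum over $k\ge(1-\epsilon)n$ tends to one for each $\epsilon>0$. Thus $v$ acts on our kernels as a unit mass at $u=0$. In particular, at the terminal center, $(J+J_1)v$ converges in $L^2(0,\infty)$ to the limiting kernel $j$ of $J$.

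We use the factorization theorem of Krein (1962). Since $j$ is real, even and integrable and $\hat\Omega=1+\hat j>0$, there is a real $q\in L^1(0,\infty)$ with the following properties. The function

$$\psi(z)=1+\int_0^\infty e^{-zu}q(u)\,du$$

has no zeros in $\operatorname{Re}z\ge0$, its reciprocal has the same form, and $|\psi(i\omega)|^2\hat\Omega(\omega)=1$.

The identity $\hat\Omega(\omega)\psi(i\omega)=1/\psi(-i\omega)$ says that $q+j*q=-j$ on $(0,\infty)$. So $q$ is bounded and belongs to $L^2$. By (5.2) and Lemma 4.2(c),

$$sh^{1/2}\bar w-v\to q\quad\text{in }L^2(0,\infty).$$

The hypothesis of Lemma 5.1 follows. Since $\iota\to e^{-u/2}$, the Poisson formula for $\log|\psi|$ gives

$$sh^{1/2}\iota'\bar w\to\psi(1/2)=\rho^{-1/2}. \tag{5.5}$$

Moreover, $|\bar w|^2=1/(2s)+o(1)$ and

$$s^2h\,\bar w'C_W\bar w\to\frac1{2\pi}\int|\psi(i\omega)|^2f_W\,d\omega=\rho_W/\rho. \tag{5.6}$$

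By Lemma 5.1, the average $\tilde\theta$ with weights proportional to $\bar w$ has loss $\rho_W+o_p(1)$.

*Step 3: the size of the fluctuation.* By (5.1), (5.6) and $\operatorname{tr}C_I\lesssim T$, we have $E|\tilde{\mathcal X}w|^2\lesssim1/h$. Hence $\tilde{\mathcal Y}w=P^{-1/2}\tilde{\mathbf E}w+o(1)$ in mean square. Since $\mathcal Yw=tb$, Lemma 4.5(c) gives $b=s\mathcal D_Y+o(1)$ in mean square. Therefore, uniformly for $\|F\|\le1$,

$$Eb'Fb=s^2P^{-1}\operatorname{tr}F\;E|w|^2+o(1).$$

Put $\beta=E|b|^2$. The choice $F=I$ gives $\beta=s^2E|w|^2+o(1)$. The choices $F=\Gamma_{kl}/r_{kl}$ then give $\|PS_b-\beta\Omega\|\to0$.

Now take $F=I$ in (5.1). By (5.3), and since $\operatorname{tr}\bar RJ\bar R'=o(P)$,

$$E|w|^2=\frac{1+\beta}{2s}+o(1).$$

Thus $\beta=s(1+\beta)/2+o(1)$, that is, $\beta\to1/(1+2t)$.

*Step 4: the loss.* The symbol of $s\bar R$ is $1/\hat\Omega$. By Lemma 4.2(b),

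$$s^2h\operatorname{tr}C_W\bar RS_b\bar R'=\frac{\beta\kappa}{2\pi}\int\frac{f_W}{\hat\Omega}\,d\omega+o(1)=\beta\kappa\,\rho_W/\rho+o(1). \tag{5.7}$$

The integral here is the same as the one in (5.6). This is why the factor depends on neither $\Lambda$ nor $W$.

Since $\|ER-V/s\|_F\lesssim T^{1/2}$, (5.4) gives

$$\|N_X\|\lesssim P^{-1}\sum|(ER)_{kl}|\,r_{kl}\lesssim T/P=1/h.$$

So $N_Xb$ is negligible in Lemma 4.5(c). Combining that lemma with (5.1), (5.6) and (5.7), we obtain

$$s^2hE|W^{1/2}\mathcal Xw|^2=(1+\beta\kappa)\rho_W/\rho+o(1).$$

With (4.5), (5.5) and Lemma 5.1, this proves Theorem 3.3 and (3.1).

*Step 5: the slope.* For the actual design, let $B$ be the matrix of sums of squares and products of the $x_k$ about their mean. By (4.2), $B\le\mathbf YU'U\mathbf Y'$, and $\hat\Lambda B-N$ has rank at most one.

Fix $\epsilon>0$ and let $\Pi$ project onto the first $\lfloor\epsilon p\rfloor$ left singular vectors of $U$. Lemma 4.4 and (4.3) give $\|\mathbf YU'(I-\Pi)\|^2\prec T^2/p$. Hence all but $\epsilon p$ eigenvalues of $B$ are $O_p(T^2/p)$.

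On a subspace of dimension at least $(1-\epsilon)p-1$, we therefore have both $|Bz|\le O_p(T^2/p)|z|$ and $\hat\Lambda Bz=Nz$. By (4.4), $|Bz|\le O_p(T/p)|\hat\Lambda Bz|$ there. Since $B$ is invertible and $T/p\to0$, the assertion about $\hat\Lambda$ follows. ‡

Proof of Theorem 3.4: Here $t=0$, $h\to1+\gamma$ and $\kappa\to1$. The centered design is invariant under rotations of $R^p$, so $\bar Q$, $N_X$ and $N_Y$ are scalars. Hence

$$hS=\delta_n\Omega,\qquad \delta_n=(p/T)\bar Q,\qquad S_b=\beta\Omega/P,\qquad \beta=E|b|^2.$$

Both $N_Y$ and $\bar Q$ are bounded, and their product tends to one. Along a subsequence, then, $\delta_n\to\delta\in(0,\infty)$ and $N_Y\to\gamma/\delta$.

Define $\sigma$ as in (3.2), and put $a_1=(\sigma+\delta)/2$, $a_2=(\sigma-\delta)/2$ and $z=i\omega$. Then $a_1a_2=\alpha^2+\delta/2$ and $\hat\Omega=(1/4-z^2)/(\alpha^2-z^2)$. By Lemma 4.2(c), $R^\circ=\bar R/h=(L+\delta_n\Omega)^{-1}$ has symbol

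$$\hat R^\circ=\frac{\alpha^2-z^2}{(1/2+z)(a_1+z)(a_2-z)}.$$

It is smoothing, because $R^\circ=(I-\delta_nR^\circ\Omega)U$.

By Lemma 4.5(b), $N_Y=T^{-1}\operatorname{tr}R^\circ\Omega+o(1)$. Apply Lemma 4.2(a) to the last two terms of $R^\circ\Omega=U+UJ-\delta_nU\Omega R^\circ\Omega$. This gives

$$N_Y\to1+\frac1{2\pi}\int\Big\{\frac{1/2-z}{(a_1+z)(a_2-z)}-\frac1{1/2+z}\Big\}d\omega=\frac{a_1+1/2}\sigma.$$

Thus $\delta$ satisfies (3.2). The solution is unique because $\delta/\sigma$ increases with $\delta$.

The matrix $p^{-1}E\mathbf X'\mathbf Y$ is smoothing, with symbol $(1/2-z)/(\alpha^2-z^2)$. In the same way, therefore,

$$N_X\to\frac1{2\pi}\int\frac{d\omega}{(a_1+z)(a_2-z)}=\frac1\sigma.$$

Put $\mathcal Z=\mathcal X-(N_X/N_Y)\mathcal Y$, so that $N_Z=0$ and $\mathcal Zw=\mathcal Xw$. With $\varrho=1/(a_1+1/2)$, the matrix $C_Z=(P/p)E\mathcal Z'\mathcal Z$ has symbol $\varrho^2(a_1^2-z^2)/(\alpha^2-z^2)$.

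Let $q$ be the function on $(0,\infty)$ with Laplace transform

$$\hat q(z)=\frac{\alpha+z}{(1/2+z)(a_1+z)}.$$

Then $q(0+)=1$. Also $\hat q/\hat R^\circ=(a_2-z)/(\alpha-z)$ is the transform of a measure on $u\le0$, so $(\partial_u+1/2+\delta\Omega)q=0$ on $(0,\infty)$. Since $R^\circ g-\iota=-\delta_nR^\circ\Omega\iota$, Lemma 4.2(c) applied to $q-e^{-u/2}$ gives

$$h^{-1/2}\bar w=R^\circ g\to q.$$

Lemma 5.1 therefore applies, and $h^{-1/2}\iota'\bar w\to\hat q(1/2)=\lambda\varrho$.

Now use (5.1) and Lemma 4.2(a), first with $F=\Omega$ and then with $F=C_Z$. Evaluating the rational integrals, we get

$$h^{-1}Ew'\Omega w=\frac1{2a_1}+\beta\,\frac{1/4+a_1a_2}{2a_1a_2\sigma}+o(1),$$

$$h^{-1}Ew'C_Zw=\varrho^2\Big(1+\frac\beta{2a_2}\Big)+o(1).$$

Since $\mathcal Yw=0$, Lemma 4.5(c) gives $N_Y^2\beta=\gamma h^{-1}Ew'\Omega w+o(1)$. Substitute $N_Y^2/\gamma\to(a_1+1/2)/(\delta\sigma)$ and solve for $\beta$. The result is

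$$\frac\beta{2a_2}\to\frac{2\delta\sigma}{4a_1a_2(\sigma+1)-\delta}=\chi.$$

Finally, $E|\mathcal Xw|^2=(p/P)Ew'C_Zw+o(1)$ by Lemma 4.5(c). So (4.5) and Lemma 5.1 give $\operatorname{loss}_I(\hat\theta)\to(1+\chi)/\lambda^2$. ‡

Proof of Corollary 3.1: Put $m_0=\lfloor m^{1/2}\rfloor$. Setting $\xi_k=0$ for $k\ge m_0$ changes the law of the experiment by a relative entropy of $\frac12\sum_{k\ge m_0}E|\xi_k|^2$, which tends to zero.

After this change, the conditional law of $x_m$ given $x_{m_0}$ is normal, with mean $\Phi_{mm_0}x_{m_0}$ and covariance at least a constant times $I/m$. Moreover,

$$mE|\Phi_{mm_0}x_{m_0}|^2\lesssim p^K(m_0/m)^{2\eta}\to0.$$

The same is true of the linear design started at $x_1=0$. Hence the laws of runs $m,\dots,n$ in the two designs differ by $o(1)$ in total variation. ‡

## §6. Concluding Remarks

In fixed dimension, least squares succeeds after a Robbins-Monro experiment because it learns the slope. When $p$ is much larger than $\log n$ it works for a different reason. The $p$ coordinates act as replications from which the regression learns the average serial correlation of the design. Its weights are centered at the best weights for that correlation, and their fluctuation adds $\kappa$ times as much loss again.

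Our results have limits. The errors are normal, and nonlinear $M$ is covered only by Corollary 3.1. The transition at $p$ of order $\log n$ is evaluated only for gains proportional to $\dot M^{-1}$. The quantity $\rho$ is shown to be a lower bound for averages with a fixed profile, not for all estimators. Finally, the limits are taken as $\log n\to\infty$, so numerical work is needed to judge their accuracy at practical sample sizes.
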